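# How Many Facilities Decide Weak Minimality in Location Problems with Attraction and Repulsion?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained multiobjective location problem in $\mathbb R^n$ with attracting and repelling facilities, one common norm and the componentwise order. Bao, Tammer and Hillmann derived a multiplier rule for this problem which, once evaluated by the sum rule, needs at most $n+1$ facilities. We determine all norms for which global weak minimality can be characterized by subproblems of bounded size. They are the Euclidean norms, the norms in dimension at most two, and the norms whose unit ball is linearly equivalent to the product of a polygon and a cube. The bound $n+1$ holds exactly in the first two cases. No smoothness or strict convexity is assumed. In particular, no bound exists for the $\ell_p$ norm if $n\ge3$, $1\le p<\infty$ and $p\ne2$.

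**Key Words:** Location problems, weakly minimal solutions, optimality conditions, Helly number, characterization of ellipsoids.

**Mathematics subject classifications (MSC 2020):** 90C29, 90B85, 52A35, 52A21

## 1 Introduction

Let $X=(\mathbb R^n,\|\cdot\|)$ be a normed space with unit ball $K$. Let $a^1,\dots,a^m\in X$ be facilities, each of them attracting ($\eta_i=1$) or repelling ($\eta_i=-1$), and consider

$$f(x):=\big(\eta_1\|x-a^1\|,\dots,\eta_m\|x-a^m\|\big)\to\min_{x\in X}.\tag{MP}$$

A point $x_0$ is *weakly minimal* if no $x\in X$ satisfies $f_i(x)<f_i(x_0)$ for all $i$. By a result of Bao, Tammer and Hillmann [1, Theorem 5.6], such a point admits a multiplier $y^*\ge0$ with $\sum_i y_i^*=1$ and $0\in\partial_L\langle y^*,f\rangle(x_0)$, where $\partial_L$ is the limiting subdifferential. For the $\ell_1$ norm they evaluate this by the sum rule [1, Corollary 5.5 and Remark 5.7], which for any norm gives

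$$0\in\sum_{i=1}^m y_i^*\,\partial_Lf_i(x_0).\tag{1}$$

A *subproblem* of (MP) arises by deleting facilities. By Carathéodory's theorem, (1) holds for some multiplier if and only if it does so for a subproblem with at most $n+1$ facilities. Can (1) be sharpened, by higher-order or even global information, to a necessary and sufficient condition that still involves boundedly many facilities?

The answer is governed by the number $h(X)$, the least $N\in\mathbb N\cup\{\infty\}$ such that every weakly minimal point of every instance of (MP) is weakly minimal for a subproblem with at most $N$ facilities. We prove the following trichotomy (Theorem 4.8).

1. If $n\le2$ or $K$ is an ellipsoid, then $h(X)\le n+1$.
2. If $n\ge3$ and $K$ is linearly equivalent to the product of a polygon and a cube, then $n+1<h(X)<\infty$.
3. For every other norm, $h(X)=\infty$.

For the $\ell_1$ norm, three facilities therefore suffice in the plane, while no number suffices in $\mathbb R^3$. Two lines of earlier work are close to this result.

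— For convex objectives, Helly's theorem reduces weak minimality to $n+1$ criteria. Reductions of this kind were developed by Ward [10] and, for strictly quasiconvex objectives, by Ehrgott and Nickel [5]; see [8] for convex planar location problems. They do not apply to repelling facilities. Models with repulsion are surveyed in [4], and the necessary conditions of [1] were developed further in [2].

— Bezdek, Lángi, Naszódi and Papez [3] showed by a covering construction that Kirchberger's separation theorem has no analogue for Euclidean unit spheres. Naszódi and Taschuk [7] showed that homothets of a planar convex body have VC-dimension at most three, and constructed a body in $\mathbb R^3$ for which it is infinite. Our lower bounds also use coverings without small subcoverings. Here, however, the norm is arbitrary and all spheres must pass through one point.

To our knowledge the trichotomy is new. Its Euclidean upper bound is a standard application of inversion.

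Section 2 translates the question into the geometry of balls through a point. Section 3 contains the upper bounds, and Section 4 the lower bounds and the classification. In Section 5 we return to optimality conditions and give an explicit example for the $\ell_1$ norm.

## 2 Preliminaries

### 2.1 The subdifferential of the norm

Let $K^*$ be the unit ball of $X^*$. For a unit vector $z$ put

$$F(z):=\{\ell\in K^*:\ell(z)=1\},\qquad \sigma_z(y):=\max_{\ell\in F(z)}\ell(y),\qquad H_z:=\{p:\sigma_z(-p)<0\}.$$

Thus $F(z)$ is the subdifferential of the norm at $z$, the set $H_z$ is an open convex cone containing $z$, and

$$\|z+y\|=1+\sigma_z(y)+o(\|y\|).\tag{2}$$

If $F(z)$ has a single element, we call $z$ *smooth* and denote that element by $\nu_z$. The functionals $\nu_z$ are exactly the exposed points of $K^*$. The space is smooth if all unit vectors are smooth. We write $X_1\oplus_\infty X_2$ for the product with unit ball $K_1\times K_2$.

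The following facts are classical; see [9] for (a) and (b), and [6, Section 6.4] for (c).

**Lemma 2.1.**

(a) *(Straszewicz) Every extreme point of $K^*$ is a limit of exposed points. In particular, the exposed points span $X^*$.*

(b) *$X$ is smooth if and only if $\operatorname{bd}K^*$ contains no segment. In that case $z\mapsto\nu_z$ maps $\operatorname{bd}K$ continuously onto $\operatorname{bd}K^*$.*

(c) *(Alexandrov) For all $z$ in a dense subset $\mathcal R$ of $\operatorname{bd}K$ there is a quadratic form $q_z\ge0$ with*

$$\|z+y\|=1+\nu_z(y)+q_z(y)+o(\|y\|^2).\tag{3}$$

For $a\in X$ put

$$B_a:=a+\|a\|K,\qquad U_a^+:=\operatorname{int}B_a,\qquad U_a^-:=X\setminus B_a,$$

and let $\mathcal U$ be the family of all sets $U_a^\pm$. The sets $B_a$ with $a\ne0$ are the balls having $0$ on their boundary. If $z$ is smooth and $R>0$, then $B_{Rz}\subseteq\{\nu_z\ge0\}$.

Let $p\in H_z$. The convex function $t\mapsto\|z-tp\|$ starts at $1$ with negative slope, so it returns to $1$ at a unique $t>0$. Put $r_z(p):=1/t$. Then $r_z$ is continuous and positively homogeneous on $H_z$, and

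$$U_{Rz}^+=\{p\in H_z:r_z(p)<R\},\qquad H_z\cap\operatorname{bd}B_{Rz}=\{p\in H_z:r_z(p)=R\}.\tag{4}$$

The point $a=p-r_z(p)z$ has norm $r_z(p)$. Hence the function

$$G_{z,p}(x):=\|r_z(p)z+x-p\|-r_z(p)\tag{5}$$

satisfies $\{G_{z,p}<0\}=U_a^+$ and $\{G_{z,p}>0\}=U_a^-$.

### 2.2 Weak minimality and localization

After a translation we may take $x_0=0$. This point is weakly minimal if and only if the sets $U_{a^i}^{\pm}$, with the signs $\eta_i$, have empty intersection. So $h(X)$ is the Helly number of $\mathcal U$. That is, $h(X)>N$ *if and only if some finite subfamily of $\mathcal U$ has empty intersection although any $N$ or fewer of its members meet.*

Such a subfamily always has an attracting member $U_a^+$. The set $U_0^+$ is empty, and $U_0^-$ contains every $U_a^+$. In proving upper bounds we may therefore assume that all facilities are nonzero.

The next lemma will allow us to work near a point or a short curve.

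**Lemma 2.2.** *Assume one of the following:*

(a) *$Z=\{p\}$ with $p\ne0$;*

(b) *$X$ is smooth and $Z=(C\setminus\{0\})\cap\operatorname{bd}B_a$, where $a\neq0$ and $C\ne\{0\}$ is a closed convex cone with $C\setminus\{0\}\subseteq H_{a/\|a\|}$.*

*Then for every open $W\supseteq Z$ there is a finite $\mathcal V\subseteq\mathcal U$ with $Z\subseteq\bigcap\mathcal V\subseteq W$.*

*Proof.* We first show that for each $x\notin Z\cup\{0\}$ there is $U_x\in\mathcal U$ with $Z\subseteq U_x$ and $x\notin\operatorname{cl}U_x$.

In case (a) it suffices to find a ball $B_b$ that contains one of $p,x$ in its interior and misses the other. Choose a smooth $z$ with $\nu_z(p)\ne\nu_z(x)$. After changing the sign of $z$ and interchanging $p$ and $x$ if necessary, there is $c>0$ with
$$\nu_z(x)<-c<\min\{0,\nu_z(p)\}.$$
By (4), for large $R$ the ball $B_{Rz}-cz$ contains $0$ and $p$ in its interior, and it misses $x$. Shrink it with centre $p$ until $0$ lies on its boundary. The result is the required $B_b$.

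In case (b) put $u=a/\|a\|$. By (4), $Z=\{y\in C\setminus\{0\}:r_u(y)=\|a\|\}$, which is compact. If $x\in C$, take one of $U_{Ru}^\pm$ with $R$ strictly between $r_u(x)$ and $\|a\|$. If $x\notin C$, take a functional that is nonnegative on $C$ and negative at $x$, add a small positive multiple of $\nu_u$, and normalize. By Lemma 2.1(b) this gives some $\nu_w$ that is positive on $Z$ and negative at $x$. Then $U_{Rw}^+$ works for large $R$.

In both cases $Z\subseteq U_{a'}^+$, with $a'=p$ or $a'=2a$. Choose $\delta>0$ with $2\delta<\min_Z\|\cdot\|$. Finitely many balls $B_b$ with $\|b\|=\delta$ cover the sphere of radius $\delta$. They are convex and contain $0$, so they cover $\delta K$. They also miss $Z$. The compact set $B_{a'}\setminus(W\cup\operatorname{int}\delta K)$ is covered by finitely many sets $X\setminus\operatorname{cl}U_x$. Let $\mathcal V$ consist of $U_{a'}^+$, these $U_b^-$ and these $U_x$. □

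## 3 Norms for which boundedly many facilities suffice

**Proposition 3.1.** *If $K$ is an ellipsoid, then $h(X)\le n+1$.*

*Proof.* The inversion $y=2x/\|x\|^2$ maps $U_a^\pm$ onto $\{y\ne0:\pm(1-\langle a,y\rangle)<0\}$. A nonempty intersection of finitely many open half-spaces contains a nonzero point. Hence Helly's theorem applies. □

This includes the case $n=1$.

**Proposition 3.2.** *If $n=2$, then $h(X)\le3$.*

*Proof.* We first check the familiar property of planar homothets that $U_a^+\cap U_b^-$ is connected. This set is the union of the convex sets
$$C_\ell=\{x\in U_a^+:\ell(x)>\ell(b)+\|b\|\},\qquad \ell\in\operatorname{bd}K^*.$$
The set $C_\ell$ is nonempty exactly when $\ell(a-b)>\|b\|-\|a\|$, and this inequality defines a connected part of the convex curve $\operatorname{bd}K^*$. A point of $C_\ell$ lies in $C_{\ell'}$ for all $\ell'$ near $\ell$. So the union is connected.

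Now take finitely many sets $U_a^+$ and $U_b^-$, any three of which meet. By Helly's theorem the sets $U_a^+$ have a common point $p$, and we may assume that both types occur. Identify $\operatorname{bd}K\setminus\{-p/\|p\|\}$ with $\mathbb R$. The radial projections $J_a$ of $U_a^+$ and $I_{ab}$ of $U_a^+\cap U_b^-$ are then nonempty open intervals. With $\lambda_a(\theta):=\max\{t\ge0:t\theta\in B_a\}$ we have
$$I_{ab}=\{\theta\in J_a:\lambda_b(\theta)<\lambda_a(\theta)\}.$$

Suppose that $I_{ab}$ and $I_{a'b'}$ are disjoint, and choose $\theta$ between them and in neither. By the assumption on triples, each of $I_{ab'}$ and $I_{a'b}$ meets both intervals, so each contains $\theta$. At $\theta$ we obtain the contradiction
$$\lambda_{b'}<\lambda_a\le\lambda_b<\lambda_{a'}\le\lambda_{b'}.$$
Thus the intervals $I_{ab}$ meet pairwise and have a common point $\theta$. If $\max_b\lambda_b(\theta)<t<\min_a\lambda_a(\theta)$, then $t\theta$ lies in all the given sets. □

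**Proposition 3.3.** *If $n\geq3$ and $K=K_0\times[-1,1]^{n-2}$ for a polygon $K_0$, then $h(X)<\infty$.*

*Proof.* Every ball has the form $B_a=D_a\times Q_a$, where $D_a$ is a homothet of $K_0$, $Q_a$ is a cube, and both contain $0$. Take finitely many sets $U_a^+$, $U_b^-$ with empty intersection. The attracting balls intersect in a product $D\times Q$. Keeping one ball for each facet direction of $K$ leaves this intersection unchanged. If it has no interior, we are done. Otherwise the repelling balls cover $D\times Q$, and we must find a subcover of bounded size.

A ball $B_b$ containing $(x,v)$ contains the product of the segment $[0,x]$ and the box with opposite corners $0$ and $v$. It therefore suffices to cover the sets $E\times\{v\}$, where $v$ is a vertex of $Q$ and $E$ is an edge of $D$ whose line misses $0$. Their number is bounded in terms of $K$.

Fix $E$ and $v$. Choose linear coordinates $(s,t)$, depending only on the outer normal of $E$, in which $K_0$ has edges on $t=\pm1$. After a dilation of the configuration we may assume $E\subseteq\{t=1\}$. Let $c$ be the length of these two edges of $K_0$, and let $L$ bound $|ds/dt|$ along the others.

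If $D_b$ meets the line $t=1$, its radius is at least $1/2$. Its chord on this line therefore has length at least $c/2$. Since $0\in D_b$, the chord meets $[-L,L]$. So a part of length at least $c/2$ lies in $[-L-c/2,L+c/2]$. In an inclusion-minimal cover of $E\times\{v\}$ no point belongs to three chords. Such a cover has at most $4+8L/c$ members. □

## 4 Lower bounds for all other norms

### 4.1 Nonsmooth norms

We first transfer coverings by tangent cones of $K$ to the family $\mathcal U$.

**Lemma 4.1.** *Let $\ell_1,\dots,\ell_n$ be linearly independent exposed points of $K^*$, let $\beta_j\ge0$, and put $P=\{y:|\ell_j(y)|\le\beta_j\text{ for all }j\}$. Suppose that $P$ is covered by finitely many sets $w_i-H_{z_i}$ with $\bigcap_iH_{z_i}\ne\emptyset$, but not by the closures of any $N$ or fewer of them. Then $h(X)>N$.*

*Proof.* Choose $p\in\bigcap_iH_{z_i}$ with all $\ell_j(p)\ne0$. After sign changes, $\ell_j(p)>0$. By compactness, the cover remains a cover when all $\beta_j$ are increased by some $\delta>0$. Consider the functions
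$$\pm\ell_j(y)-\beta_j-\delta\qquad\text{and}\qquad-\sigma_{z_i}(y-w_i).$$
Since the $\ell_j$ are exposed, we can extend the index set and write all of them as $g_i(y)=\eta_i\sigma_{z_i}(y-w_i)$, with $\eta_i=\pm1$ and $p\in H_{z_i}$. Their maximum is continuous and positive, and it grows at least linearly. Thus
$$\max_ig_i(y)\ge c(1+\|y\|)$$
for some $c>0$. On the other hand, for each set $I$ of at most $N$ indices there is $y_I\in P$ with $g_i(y_I)<0$ for $i\in I$.

Put $G_i^\varepsilon:=\eta_iG_{z_i,p+\varepsilon w_i}$. We have $r_{z_i}(p+\varepsilon w_i)\to r_{z_i}(p)>0$. By (2) and (5) there is an open neighbourhood $W$ of $p$ such that, for all small $\varepsilon>0$,
$$|G_i^\varepsilon(p+\varepsilon y)-\varepsilon g_i(y)|\le\tfrac c2\,\varepsilon(1+\|y\|)\qquad\text{whenever }p+\varepsilon y\in W.$$
So the sets $\{G_i^\varepsilon<0\}\in\mathcal U$ have no common point in $W$. Together with the family $\mathcal V$ from Lemma 2.2(a), they have empty intersection.

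For fixed $y$ we have $G_i^\varepsilon(p+\varepsilon y)/\varepsilon\to g_i(y)$. Hence, for small $\varepsilon$, each $p+\varepsilon y_I$ lies in $\bigcap\mathcal V$ and in $\{G_i^\varepsilon<0\}$ for all $i\in I$. □

**Proposition 4.2.** *Let $h(X)<\infty$. If $d\neq0$ is annihilated by $n-1$ linearly independent extreme points of $K^*$, and $[\ell,\ell']\subseteq\operatorname{bd}K^*$, then $\ell(d)\ell'(d)\ge0$.*

*Proof.* Suppose $\ell(d)>0>\ell'(d)$. By Lemma 2.1(a), after perturbing $d$ we may assume that the $n-1$ points are exposed. Adding one more exposed point, we see that $P=[-d,d]$ has the form required in Lemma 4.1.

Choose a unit vector $z$ at which $(\ell+\ell')/2$ equals $1$. Then $\ell,\ell'\in F(z)$, so $\sigma_z(td)\ge\kappa|t|$ for some $\kappa>0$. For $\rho>0$ and $|s|\le1$, the open set
$$sd+\rho z-H_z=\{y:\sigma_z(y-sd)<\rho\}$$
contains $sd$. Its closure contains $td$ only if $|t-s|\le\rho/\kappa$. Taking a finite subcover of $P$, we get $h(X)>N$ whenever $N\rho<\kappa$. As $\rho$ is arbitrary, this is a contradiction. □

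This restriction forces the space to split.

**Proposition 4.3.** *If $h(X)<\infty$, then $X=X_1\oplus_\infty\dots\oplus_\infty X_k$, where each factor is smooth or has dimension at most two.*

*Proof.* Let $M\subseteq X^*$ be the union of the lines spanned by extreme points of $K^*$. Call a subspace a *flat* if it is spanned by a subset of $M$. Since $M$ spans $X^*$, every proper flat is an intersection of flat hyperplanes.

We claim that if two flats meet in a line $L$, then $L\subseteq M$. Otherwise a point of $L\cap\operatorname{bd}K^*$ is the midpoint of a segment in $\operatorname{bd}K^*$. This segment is not contained in $L$, so some flat hyperplane containing $L$ strictly separates its endpoints. This contradicts Proposition 4.2.

Choose a basis $e_1,\dots,e_n\in M$. The claim gives two rules, for distinct $i,j,l$:

$$e_i-se_j,\ e_j-te_l\in M\ \Longrightarrow\ e_i-st\,e_l\in M,\tag{6}$$

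$$\textstyle\sum_\mu c_\mu e_\mu\in M\ \Longrightarrow\ c_ie_i+c_je_j\in M.\tag{7}$$

For (6), intersect the span of the two given vectors with $\operatorname{span}(e_i,e_l)$. For (7), intersect $\operatorname{span}(e_i,e_j)$ with the span of the given vector and all $e_\mu$, $\mu\ne i,j$.

Write $i\sim j$ if $i=j$ or $e_i-te_j\in M$ for some $t\ne0$. By (6) this is an equivalence relation. By (7) every extreme point of $K^*$ is supported in one class. The norm is the maximum of these extreme functionals, so the classes give an $\oplus_\infty$ decomposition of $X$.

Consider a factor $X_1$ whose class has at least three elements. By (6) we can rescale the basis so that $e_i-e_j\in M$ for all $i,j$ in the class. We now carry out the classical Möbius net construction. Let $S$ be the set of all $t$ such that $e_i-te_j\in M$ for all distinct $i,j$ in the class. It contains $0$ and $1$, and it is closed under products and under inverses of nonzero elements. Moreover,
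$$\operatorname{span}(e_i,e_j-e_l)\cap\operatorname{span}(e_j,e_i-e_l)=\mathbb R\,(e_i+e_j-e_l),$$
$$\operatorname{span}(e_i-e_l,e_j-e_l)\cap\operatorname{span}(e_i-te_j,e_l)=\mathbb R\,\big(e_i-te_j-(1-t)e_l\big).$$
By the claim and (7), $-1\in S$, and $t\in S$ implies $1-t\in S$. Hence $\mathbb Q\subseteq S$.

It follows that $d^\perp$ is a flat for every nonzero $d\in X_1$ with rational coordinates $e_i(d)$. The endpoints of a segment in the unit sphere of $X_1^*$ would be linearly independent, so they would have opposite signs at some such $d$. Proposition 4.2 excludes this. By Lemma 2.1(b), $X_1$ is smooth. □

The next two propositions exclude most products.

**Proposition 4.4.** *If $X=X_1\oplus_\infty X_2$ and neither $K_1$ nor $K_2$ is a parallelotope, then $h(X)=\infty$.*

*Proof.* For $i=1,2$ choose a basis of $X_i^*$ consisting of exposed points of $K_i^*$. These points are also exposed in $K^*$. Since $K_i$ is not a parallelotope, there is an exposed point $\ell_i^+$ not proportional to any basis element. Let $\ell_i^-$ be a basis element that occurs in $\ell_i^+$ with nonzero coefficient, and let $d_i\in X_i\setminus\{0\}$ be annihilated by the other basis elements. After sign changes, $\ell_i^+(d_i)>0>\ell_i^-(d_i)$.

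Write $\ell_i^\pm=\nu_{z_i^\pm}$, and put $z=(z_1^+,z_2^-)$ and $z'=(z_1^-,z_2^+)$. Then
$$H_z=\{\ell_1^+>0,\ \ell_2^->0\},\qquad H_{z'}=\{\ell_1^->0,\ \ell_2^+>0\}.$$
These cones meet because the four functionals are linearly independent.

The square $P=\{(sd_1,td_2):|s|,|t|\le1\}$ has the form required in Lemma 4.1. For $\rho>0$ and $|u|\le1$, suitable translates of $-H_z$ and $-H_{z'}$ meet its plane in
$$\{s<u+\rho,\ t>u-\rho\}\qquad\text{and}\qquad\{s>u-\rho,\ t<u+\rho\}.$$
These sets cover $P$, as one sees by taking $u=s$. The closure of each translate meets the diagonal only where $|s-u|\le\rho$. Passing to a finite subcover, Lemma 4.1 gives $h(X)>N$ whenever $N\rho<1$. □

**Proposition 4.5.** *Let $X=X_1\oplus_\infty\mathbb R$ with $X_1\ne\{0\}$. If $K_1$ is not a polytope, then $h(X)=\infty$. If $K_1$ is a polytope with $v$ vertices, then $h(X)\ge v/2+2$.*

*Proof.* Suppose that a ball $B_c\subseteq X_1$ with $R:=\|c\|\ge1$ contains distinct extreme points $e_1,\dots,e_N$ of $K_1$. We show that $h(X)\ge N+2$.

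Take the attracting facilities $(0,1)$ and $(c,1-R)$. Their balls are $K_1\times[0,2]$ and $B_c\times[1-2R,1]$. They intersect in $\Pi=(K_1\cap B_c)\times[0,1]$, which has nonempty interior.

For $\tau\in(1/2,1)$ and a unit vector $x\in X_1$, the repelling facility $\tau(x,1)$ has the ball $\tau(x+K_1)\times[0,2\tau]$. The first factor contains $0$ and has $x$ in its interior. So finitely many of these balls cover $K_1\times[0,1]$, and we obtain a family with empty intersection.

Any subfamily with empty intersection contains both attracting members, because $[0,2\tau]$ contains neither $(0,2)$ nor $(1-2R,1)$. Its repelling balls must then cover $\Pi$, and in particular all points $(e_j,0)$. An extreme point of $K_1$ lying in $\frac12(x+K_1)$ equals $x$. By compactness, if $\tau$ is close to $1/2$, no set $\tau(x+K_1)$ contains two of the $e_j$. Hence the subfamily has at least $N+2$ members.

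If $K_1$ is not a polytope, let $c$ be an accumulation point of its extreme points. Then $N$ can be arbitrarily large. If $K_1$ is a polytope, take a smooth $z$. For large $R$, the ball $B_{Rz}$ contains $K_1\cap\{\nu_z\ge0\}$, and hence at least half of the vertices. □

### 4.2 Smooth norms

In this subsection $X$ is smooth. For a unit vector $z$ put $T_z:=\ker\nu_z$ and
$$\psi_z(p):=r_z(p)\,\nu_z(p)>0\qquad(p\in H_z).$$
Call a quadratic form $q$ a *lower form* at $z$ if $\|z+y\|\ge1+\nu_z(y)+q(y)+o(\|y\|^2)$. Lower forms are needed because the forms $q_z$ of Lemma 2.1(c) may vanish almost everywhere.

**Lemma 4.6.** *Let $h(X)<\infty$. Let $z\in\mathcal R$, let $z'$ be a unit vector, and let $p\in H_z\cap H_{z'}$ and $0\ne d\in T_z\cap T_{z'}$.*

(a) *If $z'\in\mathcal R$, then $q_z(d)/\psi_z(p)=q_{z'}(d)/\psi_{z'}(p)$.*

(b) *If $q$ is a lower form at $z'$ with $q(d)>0$, then $q_z(d)>0$.*

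*Proof.* In case (a) put $q=q_{z'}$. Let $\alpha=q_z(d)/\psi_z(p)$ and $\beta=q(d)/\psi_{z'}(p)$. If the assertion fails, we may assume $0\le\alpha<\beta$, with $\alpha=0$ in case (b). Put
$$x_\varepsilon(s,v):=(1+\varepsilon^2v)(p+\varepsilon sd).$$

Let $a=p-r_z(p)z$. Since $p/2\in U_a^+$, (4) gives $p\in H_{a/\|a\|}$. For small $\varepsilon$, the cone $C$ generated by $p+[-\varepsilon,\varepsilon]d$ therefore satisfies the assumptions of Lemma 2.2(b). The corresponding set $Z$ has exactly one point $\gamma_\varepsilon(s)=x_\varepsilon(s,v_\varepsilon(s))$ for each $s\in[-1,1]$. By (3) and (5),
$$G_{z,p}(x_\varepsilon(s,v))=\varepsilon^2\nu_z(p)\big(v+\alpha s^2+o(1)\big)$$
uniformly for bounded $(s,v)$. Hence $v_\varepsilon(s)\to-\alpha s^2$ uniformly.

Fix $\rho>0$. For $|t|\le1$ put $s_t=(1-\alpha/\beta)t$, and choose the constant $w_t$ so that
$$-\alpha s^2-w_t+\beta(s-s_t)^2=(\beta-\alpha)\big((s-t)^2-\rho^2\big)\qquad\text{for all }s.$$
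Let $G_t:=G_{z',x_\varepsilon(s_t,w_t)}$. We have
$$\gamma_\varepsilon(s)-x_\varepsilon(s_t,w_t)=\varepsilon(s-s_t)d+\varepsilon^2(v_\varepsilon(s)-w_t)p+O(\varepsilon^3).$$
The lower expansion at $z'$ now gives, uniformly in $s,t\in[-1,1]$,

$$\frac{G_t(\gamma_\varepsilon(s))}{\varepsilon^2\nu_{z'}(p)}\ge(\beta-\alpha)\big((s-t)^2-\rho^2\big)+o(1).\tag{8}$$

For $s=t$, (8) holds with equality. In case (a) this follows from (3). In case (b) we have $s_t=t$, so the displacement is $O(\varepsilon^2)$ and (2) suffices.

Fix $\varepsilon$ so small that $G_t(\gamma_\varepsilon(t))<0$ for all $t$, and $G_t(\gamma_\varepsilon(s))>0$ whenever $|s-t|\ge2\rho$. Finitely many sets $\{G_{t_j}<0\}$ cover $Z$. Let $W$ be their union, and take $\mathcal V$ from Lemma 2.2(b). The family consisting of $\mathcal V$ and the sets $\{G_{t_j}>0\}$ has empty intersection. If $2N\rho<1$, any $N$ of its members share a point of $Z$. Since $\rho$ is arbitrary, $h(X)=\infty$, a contradiction. □

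**Proposition 4.7.** *If $X$ is smooth, $n\ge3$ and $h(X)<\infty$, then $K$ is an ellipsoid.*

*Proof.* Choose a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality at some unit vector $e$. Then $\nu_e=\langle e,\cdot\rangle$, and $\frac12(|y|^2-\langle e,y\rangle^2)$ is a lower form at $e$ that is positive on $T_e\setminus\{0\}$. Choose $u\in\mathcal R$ with $\nu_u(e)>0$. Since $n\ge3$, we have $T_u\cap T_e\ne\{0\}$. By Lemma 4.6(b), the subspace $L=\{d\in T_u:q_u(d)=0\}$ is different from $T_u$.

Call $\ell\in X^*$ *good* if it is not a multiple of $\nu_u$ and $\ker\ell\cap T_u\not\subseteq L$. The other functionals lie in $L^\perp$ if $\dim L=n-2$, and in $\mathbb R\nu_u$ otherwise. These subspaces have dimension less than $n$. By Lemma 2.1, the good functionals $\nu_z$ with $z\in\mathcal R$ are therefore dense in $\operatorname{bd}K^*$.

Fix such a $z$, and apply Lemma 4.6(a) with some $d\in(T_z\cap T_u)\setminus L$. It gives a constant $c_z>0$ with $\psi_u=c_z\psi_z$ on $H_u\cap H_z$.

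Let $x\in T_z\cap H_u$, and put $p_k=x+z/k$ and $t_k=1/r_z(p_k)$. Then
$$\nu_z(p_k)/t_k=\psi_z(p_k)\to\psi_u(x)/c_z>0.$$
As $\nu_z(p_k)=1/k$, it follows that $t_k\to0$. By (3),
$$1=\|z-t_kp_k\|=1-t_k\nu_z(p_k)+t_k^2q_z(p_k)+o(t_k^2),$$
so $\psi_z(p_k)\to q_z(x)$. Thus $\psi_u$ agrees with the quadratic form $c_zq_z$ on $T_z\cap H_u$.

Now let $x,x+3y\in H_u$. Since $n\ge3$, some unit functional vanishes at $x$ and $y$. Approximate it by good $\nu_z$ with $z\in\mathcal R$. Applying the last paragraph to $x-\nu_z(x)z$ and $y-\nu_z(y)z$, and passing to the limit, we get
$$\psi_u(x)-3\psi_u(x+y)+3\psi_u(x+2y)-\psi_u(x+3y)=0.$$
A continuous function on an open convex set whose third differences vanish is a polynomial of degree at most two, as one sees by mollification. By homogeneity, $\psi_u$ is the restriction of a quadratic form $\psi$. This form is nonnegative, since it is positive on $H_u$.

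By (4), $\operatorname{int}(u+K)=\{x:\psi(x)<\nu_u(x)\}$. This set is nonempty and bounded. A null direction of $\psi$, taken with a suitable sign, would be a recession direction of it. So $\psi$ is positive definite and $K$ is an ellipsoid. □

### 4.3 The classification

**Theorem 4.8.** *Let $X$ be a real normed space of dimension $n\geq1$ with unit ball $K$.*

(i) *If $n\le2$ or $K$ is an ellipsoid, then $h(X)\le n+1$.*

(ii) *If $n\ge3$ and $K$ is linearly equivalent to $K_0\times[-1,1]^{n-2}$ for a centrally symmetric polygon $K_0$, then $n+1<h(X)<\infty$.*

(iii) *In all other cases $h(X)=\infty$.*

*Proof.* Assertion (i) and the finiteness in (ii) are Propositions 3.1–3.3.

Consider the lower bound in (ii). If $K_0$ has at least six vertices, Proposition 4.5 gives $h(X)\ge3\cdot2^{n-3}+2>n+1$. Otherwise we may assume $K=[-1,1]^n$. The ball of the attracting facility $(0,\dots,0,1)$ is then covered by the balls of the repelling facilities $(\pm1,\dots,\pm1,1)$. Each of these is needed to cover its own centre. Hence $h(X)\ge2^{n-1}+1>n+1$.

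For (iii), let $n\ge3$ and $h(X)<\infty$, and decompose $X$ by Proposition 4.3. If there is one factor, then $X$ is smooth, and $K$ is an ellipsoid by Proposition 4.7.

Suppose there are several factors. A product is a parallelotope only if all its factors are. So Proposition 4.4 shows that all factor balls but at most one are parallelotopes. In particular $X$ has the form $X'\oplus_\infty\mathbb R$, and $K$ is a polytope by Proposition 4.5. No factor of dimension at least three can then be smooth. The exceptional factor ball, if there is one, is therefore a polygon, and we are in case (ii). □

## 5 Applications in locational analysis

### 5.1 Limits of optimality conditions

Let $\mathcal Q$ be any property of a point and an instance of (MP) with at most $N$ facilities. The associated *condition of size $N$* holds at $x_0$ if $x_0$ and some subproblem with at most $N$ facilities have the property $\mathcal Q$. For example, (1) is a condition of size $n+1$. The property $\mathcal Q$ need not be local or computable.

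**Corollary 5.1.** *A condition of size $N$ that is necessary and sufficient for weak minimality in all instances of (MP) over $X$ exists if and only if $h(X)\le N$. For the $\ell_p$ norm with $n\ge3$, $1\le p<\infty$ and $p\ne2$, there is no such condition of any size.*

*Proof.* Weak minimality for a subproblem implies weak minimality for the whole problem. So if $h(X)\le N$, we may take $\mathcal Q$ to be weak minimality itself.

Conversely, suppose that such a condition exists and that $x_0$ is weakly minimal. By necessity, some subproblem with at most $N$ facilities has the property $\mathcal Q$ at $x_0$. By sufficiency, $x_0$ is weakly minimal for that subproblem. Hence $h(X)\le N$.

The unit balls of the stated norms are neither ellipsoids nor prisms, so Theorem 4.8(iii) applies. □

**Remark 5.2.** (i) In the Euclidean case, apply Motzkin's transposition theorem to the half-spaces in Proposition 3.1. It shows that $x_0$ is weakly minimal if and only if some nonzero $\lambda\ge0$ satisfies
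$$\sum_i\lambda_i\eta_i(x_0-a^i)=0,\qquad\sum_i\lambda_i\eta_i\ge0.$$
If $x_0$ is not a facility, the equation is (1) with rescaled multipliers. So one additional inequality makes the rule sufficient.

(ii) The model in [1] allows a different norm for each facility. Our lower bounds apply to it as well, since a common norm is a special case. The upper bounds are proved only for a common norm.

### 5.2 An explicit example for the $\ell_1$ norm

**Example 5.3.** *Let $c\ge3$ be odd. In $\mathbb R^3$ with the $\ell_1$ norm take the attracting facilities $a^+=(c,c,2c)$ and $a^-=(-c,-c,2c)$, and the repelling facilities*
$$b^t=(t,\,-t,\,2c+1-|t|),\qquad t=\pm1,\pm3,\dots,\pm c.$$
*The origin is weakly minimal, and it ceases to be so when any one of the $c+3$ facilities is deleted.*

*Proof.* We have $\|a^\pm\|_1=4c$ and $\|b^t\|_1=2c+1+|t|$. For $x\in\mathbb R^3$ put $u=x_1+x_2$, $v=x_1-x_2$ and $s=2c-|x_3-2c|$. We use the identity $|\xi|+|\zeta|=\max\{|\xi+\zeta|,|\xi-\zeta|\}$. It shows that $x$ improves both attracting objectives exactly when $|u|<s$ and $|v|<2c+s$.

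In that case some admissible $t$ satisfies $|v-2t|\le\max\{2,s\}$. Therefore
$$\|x-b^t\|_1=\max\{|u|,|v-2t|\}+\big|x_3-2c+|t|-1\big|\le(s+2)+(2c-s)+|t|-1=\|b^t\|_1.$$
So $x$ does not improve the objective of $b^t$, and the origin is weakly minimal.

If $b^t$ is deleted, take $x=(t,-t,4c-1)$. Its distance to $a^\pm$ is $4c-1$, and for $t'\ne t$,
$$\|x-b^{t'}\|_1=2|t-t'|+2c-2+|t'|>\|b^{t'}\|_1.$$
If one attracting facility is deleted, let $a$ be the other one and take $x=\lambda a$ with $\lambda<2$ close to $2$. Then $\|x-a\|_1<\|a\|_1$, and $\|x\|_1>6c+2\ge2\|b^t\|_1$ for all $t$. In both cases $x$ improves all remaining objectives. □

## Conclusions

For location problems with attraction and repulsion under a common norm, a necessary and sufficient condition of the same size as the multiplier rule (1) exists exactly for Euclidean norms and in dimension at most two. Allowing any larger bounded size adds only the products of a polygon and a cube. The exact value of $h(X)$ for these products is left open, as are the corresponding classifications for asymmetric gauges and for local weak minimality.
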